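# EXPONENTIAL ACCURACY IN THE VANISHING DISCOUNT LIMIT THEOREM FOR CONTROLLED MARKOV CHAINS

Claude

*Autonomous unpublished manuscript*

The paper treats finite indecomposable controlled Markov chains whose average cost optimality equation has a unique minimizing control, with positive asymptotic variance. It is shown that no control can raise the distribution function of the discounted cost above that of this stationary control by more than an amount exponentially small in $1/(1-\beta)$, where $\beta$ is the discount factor. Under a further nondegeneracy condition the largest possible gain is determined up to constant factors.

## 1. INTRODUCTION

For the chains just described Laušmanová [10] proved that the discounted cost $C_\infty$ satisfies, under every control,

$$\limsup_{\beta\to1}\mathsf P\Big[\sqrt{1-\beta}\,\Big(C_\infty-\frac{\theta}{1-\beta}\Big)\le y\Big]\le\Phi\Big(\frac{y}{\sqrt{\Delta/2}}\Big),\tag{1}$$

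and that the average cost optimal stationary control $\mathbf z$ attains the bound. Here $\theta$ and $\Delta$ are the average cost and the asymptotic variance under $\mathbf z$, and $\Phi$ is the standard normal distribution function. An undiscounted predecessor of (1) is in [11].

For a fixed $\beta$, dynamic programming for the criterion $\mathsf P[C_\infty\le A]$ leads to controls that watch the accumulated cost (see [5]). Let $D(\beta)$ be the most that any control can gain over $\mathbf z$ in this probability, over all $A$ and all initial states. Inequality (1) gives no rate for this gain, and the error of the normal approximation itself is in general of order $\sqrt{1-\beta}$.

We prove, under the hypotheses of (1) alone, that $\limsup(1-\beta)\log D(\beta)\le-\kappa$ with an explicit $\kappa\in(0,\infty]$. The exponent is computed from the interval of risk parameters on which $\mathbf z$ remains the unique solution of the risk-sensitive optimality equation. If $\kappa$ is finite and this property is lost transversally (Assumption 4), then

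$$D(\beta)\asymp(1-\beta)^{\nu}\exp\Big(-\frac{\kappa}{1-\beta}\Big),\tag{2}$$

where $\nu$ is $3/2$ or $1/2$ according to a simple criterion. The sign $\asymp$ means that the ratio of the two sides stays between positive constants. The effect is due to discounting: for the undiscounted cost of $N$ transitions the gain can be of order $N^{-1/2}$.

The motivation of [10] was to find the least security $A_\alpha$ that covers the cost with probability $\alpha$. Under the hypotheses of (1) we show that $A_\alpha$ differs from the $\alpha$-quantile under $\mathbf z$ by an exponentially small amount, and that

$$A_\alpha=\frac{\theta}{1-\beta}+u_\alpha\sqrt{\frac{\Delta}{2(1-\beta)}}+\bar w_i+\frac{\Lambda'''(0)}{9\Delta}(u_\alpha^2-1)+O\big(\sqrt{1-\beta}\big).\tag{3}$$

Here $\Phi(u_\alpha)=\alpha$, $i$ is the initial state, and $\bar w_i$, $\Lambda$ are defined in Section 2. If Assumption 4 holds and $\mathbf z$ has no transient states, we also find the exact order of the exponentially small difference.

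The refinements of the normal approximation known to us concern uncontrolled discounted sums [4], [7], or a fixed stationary control without discounting [16]. On the side of control the closest work is that of Bäuerle, Pitera and Stettner [2], [3] on exponential utility. It is shown in [2], under mixing conditions, that a unique average optimal control stays optimal for small risk parameters. In [12] exponential utility controls serve as approximations for probability criteria. Our proofs use the perturbed transition matrix of Nagaev [13], an expansion of WKB type, and exponential tilting as in [1]. No non-lattice or aperiodicity condition is needed.

## 2. PROBLEM FORMULATION

The state space $I$ is finite. In state $i$ a parameter $z$ is chosen from a finite set $Z(i)$. The next state is then $j$ with probability $p(i,j,z)$, at the cost $c(i,j,z)$. A control $Z=\{Z_n\}$ may use the whole history $X_0,Z_0,\dots,X_n$, may be randomized, and may depend on $\beta$. We write $\mathsf P_i^Z$ for the probability under $Z$ with $X_0=i$, and

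$$C_N=\sum_{n=0}^{N-1}\beta^nc(X_n,X_{n+1},Z_n),\qquad N\le\infty .$$

**Assumption 1.** Under every stationary control the chain has only one recurrent class.

Let $\theta(\mathbf z')$ be the average cost of a stationary control $\mathbf z'$, and let $\theta$ be the least of these numbers. There are constants $w_i$ (see [14], § 8.4) such that

$$\varphi(i,z)=\sum_jp(i,j,z)\big(c(i,j,z)+w_j\big)-w_i-\theta$$

has minimum zero over $Z(i)$ for each $i$.

**Assumption 2.** For each $i$ the minimum is attained at a single point $\mathbf z(i)$.

Let $\pi_i$ be the stationary distribution under $\mathbf z$. Put $\bar w_i=w_i-\sum_j\pi_jw_j$ and

$$\Delta=\sum_{i,j}\pi_i\,p(i,j,\mathbf z(i))\big(c(i,j,\mathbf z(i))+w_j-w_i-\theta\big)^2 .$$

**Assumption 3.** $\Delta>0$.

Assumptions 1, 2 are those of [10], and Assumption 3 is implicit in (1). All three are in force throughout. We shall compare

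$$F(i,x)=\mathsf P^{\mathbf z}_i[C_\infty\le x]\quad\text{and}\quad V(i,x)=\sup_Z\mathsf P_i^Z[C_\infty\le x],\qquad D(\beta)=\sup_{i,x}\big(V(i,x)-F(i,x)\big).$$

To define the exponent, introduce the matrix

$$P(s)=\big\|p(i,j,\mathbf z(i))\,e^{sc(i,j,\mathbf z(i))}\big\|_{i,j\in I}.$$

For real $s$ let $e^{\Lambda(s)}$ be the Perron root of its block on the recurrent class. The function $\Lambda$ is analytic, and it is convex by [9]. Let $G$ be the largest open interval containing $0$ on which the block on the transient states has spectral radius less than $e^{\Lambda(s)}$. If there are no transient states, $G=\mathbb R$.

For $s\in G$ the number $e^{\Lambda(s)}$ is a simple eigenvalue of $P(s)$. Its right eigenvector $h(s)$ is strictly positive, because the recurrent class is accessible from every state. We normalize one fixed coordinate of $h$ to $1$, and the left eigenvector $\lambda(s)$ by $\lambda h=1$. Both vectors are analytic on $G$, with $h_i(0)=1$ and $\lambda_i(0)=\pi_i$. Set

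$$\xi_s(i,j,z)=sc(i,j,z)+\log h_j(s)-\log h_i(s)-\Lambda(s),\tag{4}$$

$$\varphi_s(i,z)=\frac1s\Big(\sum_jp(i,j,z)\,e^{\xi_s(i,j,z)}-1\Big).\tag{5}$$

For $z=\mathbf z(i)$ the bracket in (5) vanishes identically. Differentiating it once and twice at $0$ and using the stationarity of $\pi_i$, we obtain

$$\Lambda'(0)=\theta,\qquad h_i'(0)-h_j'(0)=w_i-w_j,\qquad\Lambda''(0)=\Delta .$$

Hence $\varphi_s$ is analytic on $G$, and $\varphi_0=\varphi$. The inequalities $\varphi_s\ge0$ say that $\mathbf z$ solves the optimality equation of Howard and Matheson [8] with risk parameter $s$.

Let $(\gamma_-,\gamma_+)$ be the largest open subinterval of $G$ containing $0$ on which $\varphi_s(i,z)>0$ for all $i$ and all $z\ne\mathbf z(i)$. It exists by Assumption 2. Define

$$L(s)=\int_0^s\frac{\Lambda(u)}u\,du,\qquad J(s)=\Lambda(s)-L(s)=sL'(s)-L(s),$$

$$\kappa=\min\{J(\gamma_-),J(\gamma_+)\}.$$

We have $L''(s)=\int_0^1u\Lambda''(us)\,du>0$, $L''(0)=\Delta/2$ and $J'(s)=sL''(s)$. Thus $J$ increases strictly from $J(0)=0$ in both directions, and $\kappa>0$. Since $sJ'(s)=s\Lambda'(s)-\Lambda(s)$ is nondecreasing in $|s|$ on each half-line, $J(\pm\infty)=\infty$.

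An endpoint $\gamma\in\{\gamma_-,\gamma_+\}$ is called *critical* if $J(\gamma)=\kappa$. The next hypothesis is used only where stated.

**Assumption 4.** $\kappa<\infty$, and every critical endpoint $\gamma$ lies in $G$. Whenever $\varphi_\gamma(i,z)=0$ for such $\gamma$ and $z\ne\mathbf z(i)$, the point $\gamma$ is a simple zero of $s\mapsto\varphi_s(i,z)$.

Multiple zeros are exceptional. Adding a constant $d$ to $c(i,\cdot,z)$, $z\neq\mathbf z(i)$, leaves $P(s)$ unchanged. The zeros then solve $s^{-1}\log\sum_jp\,e^{\xi_s}=-d$, and an analytic function has at most countably many critical values.

A critical endpoint $\gamma\in G$ is called *riskless* if some stationary control $\mathbf z'$ satisfies

$$\varphi_\gamma(i,\mathbf z'(i))=0,\quad i\in I,\qquad\theta(\mathbf z')=\Lambda(\gamma)/\gamma .$$

Only $\gamma_+$ can be riskless, since $\Lambda(s)/s=L'(s)<\theta$ for $s<0$. Put $\nu=1/2$ if $\gamma_+$ is critical and riskless, and $\nu=3/2$ otherwise.

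## 3. THE DISTRIBUTION OF THE COST UNDER THE STATIONARY CONTROL

Subtracting $\theta$ from $c$ shifts $C_\infty$ by a constant and does not affect $D$, $\xi_s$, $J$, $\nu$. In Sections 3, 4 and in all proofs we therefore take $\theta=0$. Write $\beta=e^{-\varepsilon}$, so that $1/\varepsilon=1/(1-\beta)+O(1)$. Estimates are meant for small $\varepsilon$. The constants denoted by "const." are positive. They, and the constants implied by $O$ and $\asymp$, depend neither on $\varepsilon$ nor on the running variables.

Fix a compact interval $S\subset G$ with $0$ in its interior, and write $s=r+\mathrm it$. Let $Q=\{s:r\in S,\ |t|\le\delta\}$. For small $\delta>0$ the functions $\Lambda,L,h,\lambda$ extend holomorphically to a convex neighbourhood of $Q$, the eigenvalue $e^{\Lambda(s)}$ stays simple there, and

$$\operatorname{Re}L(s)\le L(r)-\delta_1t^2,\qquad s\in Q,\tag{6}$$

with some $\delta_1>0$. The vector $M(s)$ with coordinates $\mathsf E_i^{\mathbf z}e^{sC_\infty}$ satisfies $M(s)=P(s)M(\beta s)$.

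**Proposition 1.** There are vector functions $a^0,a^1,\dots$, holomorphic near $Q$ and independent of $\varepsilon$, with

$$a^0(s)=h(s)\exp\int_0^s\big(\tfrac12\Lambda'-\lambda h'\big),\qquad a^k(0)=0\quad(k\ge1),$$

such that for every $N$ the sum $a(s,\varepsilon)=\sum_{k=0}^N\varepsilon^ka^k(s)$ satisfies

$$M(s)=e^{L(s)/\varepsilon}a(s,\varepsilon)+O\big(\varepsilon^N|s|\,e^{L(r)/\varepsilon}\big),\qquad s\in Q.\tag{7}$$

Moreover,

$$M(s)=O\big(\varepsilon^Ne^{L(r)/\varepsilon}\big),\qquad r\in S,\quad|t|\ge\delta/2 .\tag{8}$$

Proof. Let $\bar P=e^{-\Lambda}P$ and

$$\Theta(s,\varepsilon)=\exp\Big(\Lambda(s)+\frac{L(e^{-\varepsilon}s)-L(s)}\varepsilon\Big).$$

The function $\Theta$ is holomorphic in $(s,\varepsilon)$ and equals $1$ if $s=0$ or $\varepsilon=0$. For holomorphic $f$ expand

$$\Theta(s,\varepsilon)f(e^{-\varepsilon}s)=f(s)+\sum_{m\ge1}\varepsilon^mB_mf(s).$$

Then $B_mf(0)=0$ and $B_1f=-sf'+\frac12s\Lambda'f$. The series $e^{L/\varepsilon}\sum\varepsilon^ka^k$ solves the equation for $M$ formally if

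$$(\mathrm{Id}-\bar P)a^k=d^k,\qquad d^k=\bar P\sum_{m=1}^kB_ma^{k-m},\qquad k\ge0 .\tag{9}$$

For scalar $f$ we have

$$\lambda B_1(fh)=-s\big(f'+(\lambda h'-\tfrac12\Lambda')f\big).$$

Hence $a^0$ solves (9) for $k=0$ and gives $\lambda d^1=0$.

Suppose $a^0,\dots,a^{k-1}$ are found and $\lambda d^k=0$. The vector $\tilde a=(\mathrm{Id}-\bar P+h\lambda)^{-1}d^k$ solves the $k$-th equation and vanishes at $0$. Put $a^k=\tilde a+fh$. The condition $\lambda d^{k+1}=0$ equates $s(f'+(\lambda h'-\frac12\Lambda')f)$ to a known holomorphic function vanishing at $0$. After division by $s$ this is a regular linear differential equation, and we take its solution with $f(0)=0$. This defines all $a^k$.

Next let $\widetilde M(r)=e^{L(r)/\varepsilon}a^0(r)>0$, $r\in S$. Since $\widetilde M_j(\beta r)=e^{-\Lambda(r)}\widetilde M_j(r)(1+O(\varepsilon|r|))$, we have for all $i,z$

$$\sum_jp(i,j,z)e^{rc(i,j,z)}\widetilde M_j(\beta r)=\big(1+r\varphi_r(i,z)\big)\big(1+O(\varepsilon|r|)\big)\widetilde M_i(r).\tag{10}$$

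Let $\Pi_n(s)=P(s)P(\beta s)\cdots P(\beta^{n-1}s)$. Its entries are bounded in modulus by those of $\Pi_n(r)$. Iterating (10) with $z=\mathbf z(i)$ and using $\sum_n\varepsilon\beta^n=O(1)$, we get

$$\|\Pi_n(s)\|\le\text{const.}\ e^{(L(r)-L(\beta^nr))/\varepsilon},\qquad r\in S,\ t\in\mathbb R,\ n\ge0 .\tag{11}$$

Put $M^N(s)=e^{L(s)/\varepsilon}a(s,\varepsilon)$ and $R(s)=M^N(s)-P(s)M^N(\beta s)$. The function $e^{-L(s)/\varepsilon}R(s)$ is holomorphic in $(s,\varepsilon)$. It vanishes for $s=0$, and by (9) it is divisible by $\varepsilon^{N+1}$. So $R(s)=O(\varepsilon^{N+1}|s|e^{L(r)/\varepsilon})$ on $Q$. As $M^N(0)=M(0)$, iteration gives

$$M^N(s)-M(s)=\sum_{n\ge0}\Pi_n(s)R(\beta^ns),$$

and (7) follows from (11).

For $\delta/2\le|t|\le\delta$, (8) follows from (6) and (7). For larger $|t|$ choose $n$ with $\delta/2\le\beta^n|t|\le\delta$, and apply (11) to $M(s)=\Pi_n(s)M(\beta^ns)$. □

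Thus discounting carries every high frequency back to a fixed band near the origin. This is what replaces a non-lattice condition.

If $z$ is used at the first step and $\mathbf z$ afterwards, the cost has the distribution function

$$F(i,x,z)=\sum_jp(i,j,z)\,F\Big(j,\frac{x-c(i,j,z)}\beta\Big).$$

The loss of probability caused by this deviation is $\ell(i,x,z)=F(i,x)-F(i,x,z)$. It vanishes for $z=\mathbf z(i)$. Set

$$x_r=L'(r)/\varepsilon,\qquad\omega_i(r)=a_i^0(r)\big/\sqrt{2\pi L''(r)}>0 .$$

The point $x_r$ increases with $r$, and $x_0=0$.

**Proposition 2.** Uniformly in $r\in S$,

$$\ell(i,x_r,z)=\sqrt\varepsilon\,e^{-J(r)/\varepsilon}\big(\omega_i(r)\varphi_r(i,z)+O(\varepsilon)\big).\tag{12}$$

For each $r_0>0$, uniformly in $r\in S$ with $r\ge r_0$,

$$1-F(i,x_r)=\sqrt\varepsilon\,e^{-J(r)/\varepsilon}\big(\omega_i(r)/r+O(\varepsilon)\big).\tag{13}$$

Proof. Fix $i$ and let $\mu_z$ be the measure with distribution function $F(i,\cdot,z)$. Write $\hat\mu(s)=\int e^{sx}\mu(dx)$. Then $\hat\mu_z(s)=\sum_jp(i,j,z)e^{sc(i,j,z)}M_j(\beta s)$. Hence $\hat\mu_z$ satisfies (8) for $|t|\ge\delta$. It also satisfies (7), with $a$ replaced by

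$$v_z(s,\varepsilon)=\sum_jp(i,j,z)e^{sc(i,j,z)-\Lambda(s)}\Theta(s,\varepsilon)a_j(\beta s,\varepsilon).$$

Note that $v_z(0,\varepsilon)=1$ and $v_z(r,0)=a_i^0(r)(1+r\varphi_r(i,z))$.

Let $\mu$ be one of the measures $\mu_z$, $\ \ell(i,x,z)\,dx$, $\ (1-F(i,x))\,dx$, with $r\ge r_0$ in the last case. The last two have the transforms $(\hat\mu_z-\hat\mu_{\mathbf z(i)})/s$ and $\hat\mu_{\mathbf z(i)}/s$. Thanks to the factor $|s|$ in (7), in all three cases

$$\hat\mu(s)=e^{L(s)/\varepsilon}v(s,\varepsilon)\,\mathbf 1_{\{|t|\le\delta\}}+O\big(\varepsilon^Ne^{L(r)/\varepsilon}\big),\qquad t\in\mathbb R.\tag{14}$$

Here $v$ is the holomorphic function $v_z$, $\ (v_z-v_{\mathbf z(i)})/s$, $\ v_{\mathbf z(i)}/s$, respectively.

Let $k_\eta$, $0<\eta\le1$, be the triangular probability density on $[-\eta,\eta]$. Its transform $\big(\sinh(\eta s/2)/(\eta s/2)\big)^2$ is $1+O(\eta^2)$ on $Q$, and the integral of its modulus over $t\in\mathbb R$ is $O(1/\eta)$. Fourier inversion and (14) give

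$$(\mu*k_\eta)(x)=\frac1{2\pi}\int_{-\delta}^{\delta}e^{L(s)/\varepsilon-sx}v(s,\varepsilon)\,dt+O\big((\eta^2+\varepsilon^N/\eta)\,e^{L(r)/\varepsilon-rx}\big).\tag{15}$$

Take $x=x_r$, so that $L(r)/\varepsilon-rx=-J(r)/\varepsilon$, and substitute $t=\sqrt\varepsilon\,u$. By Taylor's formula and (6), the integrand is $e^{-J(r)/\varepsilon}$ times

$$e^{-L''(r)u^2/2}\big(v(r,0)+\sqrt\varepsilon\,\chi_r(u)\big)+O\big(\varepsilon(1+u^6)e^{-\delta_1u^2}\big),$$

where $\chi_r$ is an odd polynomial. The first term of (15) therefore equals

$$\sqrt{\frac{\varepsilon}{2\pi L''(r)}}\;e^{-J(r)/\varepsilon}\big(v(r,0)+O(\varepsilon)\big).$$

With $N=4$ and $\eta=\varepsilon^2$ this proves (12) and (13) for the functions convolved with $k_\eta$. Convolution changes each $F(i,\cdot,z)$ at $x_r$ by at most

$$\mu_z[x_r-\eta,x_r+\eta]\le4\eta\,(\mu_z*k_{2\eta})(x_r)=O\big(\varepsilon^2e^{-J(r)/\varepsilon}\big),$$

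where (15) was used again. This is within the stated errors. □

To pass from probabilities to quantiles we need a local theorem valid on exponentially short intervals. Let $n_\varepsilon$ be the normal density with mean $0$ and variance $\Delta/(2\varepsilon)$.

**Proposition 3.** Uniformly over bounded intervals $H$ of length $|H|$,

$$\mathsf P_i^{\mathbf z}[C_\infty\in H]=\int_Hn_\varepsilon(x)\,dx+O\big(\varepsilon|H|+e^{-1/\varepsilon^2}\big).\tag{16}$$

Proof. Let $f_\eta(i,\cdot)=\mu_{\mathbf z(i)}*k_\eta$, and let $\|\cdot\|$ be the supremum over $i$ and $x$. Use (15) with $r=0$, $N=10$ and $\varepsilon^4\le\eta\le\varepsilon^3$. The remainder is $O(\varepsilon^6)$. The first term does not depend on $\eta$, and the substitution used above shows that it is $n_\varepsilon(x)+O(\varepsilon)$ uniformly in $x$.

The positive operator

$$Tf(i,x)=\frac1\beta\sum_jp(i,j,\mathbf z(i))\,f\Big(j,\frac{x-c(i,j,\mathbf z(i))}\beta\Big)$$

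satisfies $Tf_\eta=f_{\beta\eta}$. Now take $\eta=e^{-1/\varepsilon^2}$ and write $\eta=\beta^n\eta_0$, where $\beta\varepsilon^3<\eta_0\le\varepsilon^3$ and $n\le\varepsilon^{-3}$. Then

$$f_\eta-f_{\eta_0}=\sum_{m<n}T^m(f_{\beta\eta_0}-f_{\eta_0}).$$

The difference in brackets is $O(\varepsilon^6)$ and vanishes outside $[-Y,Y]$, where $Y=1+\max|c|/(1-\beta)$. For $m<n$,

$$T^m\mathbf 1_{[-Y,Y]}(i,x)=\beta^{-m}\,\mathsf P^{\mathbf z}_i\big[|x-C_m|\le\beta^mY\big]\le\beta^{-m}\,\mathsf P^{\mathbf z}_i\big[|x-C_\infty|\le2\beta^mY\big].$$

The probability of an interval lies between the integrals of $f_\eta$ over the interval shortened, and lengthened, by $\eta$ at both ends. Since $\eta\le\beta^mY$, the last expression is at most $6Y\|f_\eta\|$. Hence

$$\|f_\eta-f_{\eta_0}\|\le\text{const.}\ n\varepsilon^6Y\|f_\eta\|\le\text{const.}\ \varepsilon^2\|f_\eta\| .$$

As $\|f_\eta\|$ is finite, this gives $\|f_\eta\|\le2\|f_{\eta_0}\|=O(\sqrt\varepsilon)$, and then $f_\eta=n_\varepsilon+O(\varepsilon)$. The same comparison of probabilities with integrals now yields (16). □

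In particular, under $\mathbf z$ the variable $\sqrt\varepsilon\,C_\infty$ is asymptotically normal with mean $0$ and variance $\Delta/2$, in agreement with [10].

## 4. AUXILIARY SUPERMARTINGALES

For a security $A$ let $A_n=(A-C_n)/\beta^n$ be what remains of it at time $n$. Then $A_{n+1}=(A_n-c(X_n,X_{n+1},Z_n))/\beta$. For a function $W(i,x)$ put

$$\mathscr DW(i,x,z)=\sum_jp(i,j,z)\,W\Big(j,\frac{x-c(i,j,z)}\beta\Big)-W(i,x).$$

Thus $\mathscr DF=-\ell$. We use the verification argument of dynamic programming in the following form.

**Proposition 4.** Let $H$ be a bounded interval, and let $W\ge0$ be a bounded function with $\mathscr DW\le\ell$ for all $i$, $z$ and $x\in H$. Then

$$D(\beta)\le\sup W+\sup_{i,\ x\notin H}\big(V(i,x)-F(i,x)\big).\tag{17}$$

Proof. Denote the last supremum by $d$, and let $\tau$ be the first $n\ge0$ with $A_n\notin H$. Under any control, $(F+W)(X_{n\wedge\tau},A_{n\wedge\tau})$ is a nonnegative supermartingale. If $C_\infty<A$, then $A_n\to\infty$ and $\tau<\infty$. Conditioning on the history up to $\tau$, we get

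$$\mathsf P_i^Z[C_\infty<A]\le\mathsf E_i^Z[V(X_\tau,A_\tau);\tau<\infty]\le\mathsf E_i^Z[F(X_\tau,A_\tau);\tau<\infty]+d\le F(i,A)+\sup W+d .$$

Let $A$ decrease to $x$ and use the right continuity of $F$. □

The last term in (17) will be estimated by

$$V(i,x)-F(i,x)\le\text{const.}\ e^{L(r)/\varepsilon-rx},\qquad x\in\mathbb R,\tag{18}$$

which holds for each fixed $r\in G\cap[\gamma_-,\gamma_+]$, $r\ne0$.

For $r>0$, (18) follows from (7), because $V-F\le1-F\le e^{-rx}M_i(r)$. For $r<0$ we have $\beta^nr\,\varphi_{\beta^nr}\le0$ for all $n$. By (10) there is then a constant $K$ such that

$$e^{rC_n}\widetilde M_{X_n}(\beta^nr)\prod_{m<n}(1+K\varepsilon\beta^m)^{-1}$$

is a supermartingale under every control. Letting $n\to\infty$ we obtain $\mathsf E_i^Ze^{rC_\infty}\le\text{const.}\,e^{L(r)/\varepsilon}$. Markov's inequality bounds $V(i,x)$ by the right-hand side of (18).

In the rest of this section Assumption 4 holds, $\gamma$ is a critical endpoint, and $S$ contains $\gamma$ in its interior. Put

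$$\Gamma=e^{-\kappa/\varepsilon},\qquad Z_\gamma(i)=\{z\in Z(i):\varphi_\gamma(i,z)=0\},\qquad y=y(x)=\gamma(x-x_\gamma).$$

If $|y|\le2\log(1/\varepsilon)$, then $x=x_r$, where

$$r-\gamma=\frac{\varepsilon y}{\gamma L''(\gamma)}+O(\varepsilon^2y^2),\qquad\frac{J(r)}\varepsilon=\frac\kappa\varepsilon+y+O(\varepsilon y^2).\tag{19}$$

In this range (12) gives

$$\ell(i,x,z)\asymp\varepsilon^{1/2}\Gamma e^{-y},\qquad z\notin Z_\gamma(i),\tag{20}$$

$$\ell(i,x,z)=-\varepsilon^{3/2}\Gamma e^{-y}\big(\zeta(i,z)\,y+O(1)\big),\qquad z\in Z_\gamma(i),\ z\ne\mathbf z(i).\tag{21}$$

The coefficient $\zeta(i,z)=-\omega_i(\gamma)\,\partial_s\varphi_s(i,z)|_{s=\gamma}\big/(\gamma L''(\gamma))$ is positive, because the zero is simple and $\varphi_s>0$ between $0$ and $\gamma$.

For all $r$ between $0$ and $\gamma$ and all $z\ne\mathbf z(i)$ we have $\varphi_r(i,z)\ge\text{const.}\,|r-\gamma|\ge\text{const.}\,\varepsilon|y(x_r)|$. By (12) there is therefore a constant $y_0>0$ such that, for all $i,z$,

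$$\ell(i,x,z)\ge0\qquad\text{if }\gamma x\ge0\text{ and }y\le-y_0 .\tag{22}$$

Finally, since $\gamma\varepsilon x_\gamma=\Lambda(\gamma)$, a transition changes $y$ into

$$y\Big(\frac{x-c(i,j,z)}\beta\Big)=y-\gamma c(i,j,z)+\Lambda(\gamma)+O\big(\varepsilon(1+|y|)\big).\tag{23}$$

Call a nonempty set $I_0\subset I$ *sure* if each $i\in I_0$ has a parameter $z$ such that $p(i,j,z)>0$ implies $j\in I_0$ and $\xi_\gamma(i,j,z)=0$. *A sure set exists if and only if $\gamma$ is riskless.*

To see this, note from (4) that the stationary mean of $\xi_\gamma$ under any stationary $\mathbf z'$ is $\gamma\theta(\mathbf z')-\Lambda(\gamma)$. If $\mathbf z'$ is as in the definition of a riskless endpoint, the nonnegative function $e^{\xi_\gamma}-1-\xi_\gamma$ has stationary mean zero. So the recurrent class of $\mathbf z'$ is sure. Conversely, given a sure set, use its parameters on $I_0$ and $\mathbf z$ elsewhere. This control has $\varphi_\gamma=0$. Its recurrent class lies in $I_0$, so its average cost is $\Lambda(\gamma)/\gamma$.

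**Proposition 5.** Let Assumption 4 hold and let $\gamma$ be critical but not riskless. Put

$$H_\gamma=\{x:\gamma x\ge0,\ y(x)\le\tfrac32\log(1/\varepsilon)\}.$$

There is a function $W_\gamma$ with $0\le W_\gamma\le\text{const.}\,\varepsilon^{3/2}\Gamma$ such that

$$\mathscr DW_\gamma\le\ell\quad\text{for }x\in H_\gamma,\qquad\mathscr DW_\gamma\le0\quad\text{for }\gamma x\le0 .\tag{24}$$

Proof. We first construct a weight, as is done for transient decision models in [15]. For nonnegative vectors $g$ let

$$(Ug)_i=\max_{z\in Z_\gamma(i)}\sum_jp(i,j,z)\,e^{\xi_\gamma(i,j,z)/2}g_j .$$

The operator $U$ is monotone, homogeneous and subadditive. For $z\in Z_\gamma(i)$ the Schwarz inequality gives $\sum_jp\,e^{\xi_\gamma/2}\le1$, with equality only if $\xi_\gamma=0$ wherever $p>0$.

Hence the vectors $U^n\mathbf 1$ decrease, and so do the sets $\{i:(U^n\mathbf 1)_i=1\}$. A nonempty limit of these sets would be sure, so they are eventually empty. Consequently $U^n\mathbf 1\to0$ geometrically, and $g=\sum_{n\ge0}U^n\mathbf 1$ satisfies $Ug\le g-\mathbf 1$.

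Let $\psi(i,x)=g_i\sqrt{h_i(\gamma)}\,e^{-y/2}$. By (4) and (23), uniformly for $|y|\le2\log(1/\varepsilon)$,

$$\mathscr D\psi=\sqrt{h_i(\gamma)}\,e^{-y/2}\Big(\sum_jp\,e^{\xi_\gamma/2}g_j-g_i+o(1)\Big).$$

This is at most $-\text{const.}\,e^{-y/2}$ for $z\in Z_\gamma(i)$, and it is $O(e^{-y/2})$ for all $z$. Choose $K_0$ so large that $\psi\ge K_0$ implies $y\le-y_0$, and set

$$W_\gamma=K\varepsilon^{3/2}\Gamma\min(K_0,\psi).$$

Where $\psi\ge K_0$, the function $W_\gamma$ takes its largest value, so $\mathscr DW_\gamma\le0$. This region contains the half-line $\gamma x\le0$, on which $y\le-\Lambda(\gamma)/\varepsilon\to-\infty$. On its intersection with $H_\gamma$ we have $\ell\ge0$ by (22).

On the remaining part of $H_\gamma$, the variable $y$ is bounded below by a constant, and $\mathscr DW_\gamma\le K\varepsilon^{3/2}\Gamma\,\mathscr D\psi$. For $z\in Z_\gamma(i)$, either $\ell=0$ or (21) applies, so that $\ell\ge-\text{const.}\,\varepsilon^{3/2}\Gamma e^{-y/2}$. Thus (24) holds for these $z$ once $K$ is fixed large enough. For $z\notin Z_\gamma(i)$ we use (20) and the inequality

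$$\varepsilon^{3/2}e^{-y/2}\le\varepsilon^{1/4}\cdot\varepsilon^{1/2}e^{-y},\qquad x\in H_\gamma,$$

which gives (24) for small $\varepsilon$. □

## 5. STATEMENT OF RESULTS

**Proposition 6.** Let Assumptions 1–3 hold. Then

$$\limsup_{\beta\to1}\,(1-\beta)\log D(\beta)\le-\kappa<0 .$$

If a critical endpoint lies in $G$ and some $\varphi_s(i,z)$ changes sign there, the limit exists and equals $-\kappa$.

Proof. Take $\gamma_-<r_-<0<r_+<\gamma_+$. For $z\neq\mathbf z(i)$ the function $\varphi_r(i,z)$ has a positive minimum on $[r_-,r_+]$. By (12), $\ell\ge0$ on $H=[x_{r_-},x_{r_+}]$ for small $\varepsilon$. Proposition 4 with $W=0$, and (18) with $r=r_\pm$, give

$$D(\beta)\le\text{const.}\,\big(e^{-J(r_-)/\varepsilon}+e^{-J(r_+)/\varepsilon}\big).$$

The first assertion follows by letting $r_\pm\to\gamma_\pm$.

Under the additional hypothesis there are $r\in G$ arbitrarily close to the critical endpoint with $\varphi_r(i,z)<0$. For each of them (12) gives $D(\beta)\ge-\ell(i,x_r,z)\ge\text{const.}\sqrt\varepsilon\,e^{-J(r)/\varepsilon}$. The continuity of $J$ completes the proof. □

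Propositions 3 and 6 together contain (1).

**Proposition 7.** Let Assumptions 1–4 hold. Then (2) holds as $\beta\to1$. If moreover $\mathbf z$ has no transient states, then for every initial state $i$

$$V(i,A)-F(i,A)\asymp(1-\beta)^\nu\exp\Big(-\frac\kappa{1-\beta}\Big),\tag{25}$$

uniformly for $\sqrt{1-\beta}\,\big(A-\theta/(1-\beta)\big)$ in any bounded set.

Proof. *Upper bound.* To each endpoint $\gamma=\gamma_\pm$ we assign an interval $H_\gamma$, extending from $0$ in the direction of $\gamma$, and a function $W_\gamma$ satisfying (24).

(a) If $\gamma$ is not critical, choose $r$ strictly between $0$ and $\gamma$ with $J(r)>\kappa$. Let $H_\gamma$ end at $x_r$ and let $W_\gamma=0$. By (12), $\ell\ge0$ on $H_\gamma$. Beyond $H_\gamma$, (18) gives $V-F=O(e^{-J(r)/\varepsilon})=o(\varepsilon^{3/2}\Gamma)$.

(b) If $\gamma$ is critical but not riskless, use Proposition 5. Beyond $H_\gamma$, (18) with $r=\gamma$ gives $V-F\le\text{const.}\,\Gamma e^{-y}\le\text{const.}\,\varepsilon^{3/2}\Gamma$.

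(c) If $\gamma=\gamma_+$ is critical and riskless, let $H_\gamma=\{x\ge0:y\le-y_0\}$ and $W_\gamma=0$. By (22), $\ell\ge0$ on $H_\gamma$. Beyond $H_\gamma$ we have $V-F\le1-F\le\text{const.}\,\varepsilon^{1/2}\Gamma$, by (13), (19) and the monotonicity of $F$.

Proposition 4 applies with $H=H_{\gamma_-}\cup H_{\gamma_+}$ and $W=W_{\gamma_-}+W_{\gamma_+}$. It gives $D(\beta)\le\text{const.}\,\varepsilon^\nu\Gamma$.

*Lower bound.* Let $\gamma$ be a critical endpoint, with $\gamma=\gamma_+$ if $\nu=1/2$. We claim that there are a state $i^*$, a control $Z^*$ and a constant $y_1$ such that, for every fixed $y_2>y_1$,

$$\mathsf P_{i^*}^{Z^*}[C_\infty\le x]-F(i^*,x)\ge\text{const.}\ \varepsilon^\nu\Gamma,\qquad y_1\le y(x)\le y_2 .\tag{26}$$

Let $\nu=3/2$. Since the endpoint $\gamma$ lies in $G$, there is a pair $i^*$, $z^*\ne\mathbf z(i^*)$ with $\varphi_\gamma(i^*,z^*)=0$. Let $Z^*$ use $z^*$ once and $\mathbf z$ afterwards. The left-hand side of (26) is $-\ell(i^*,x,z^*)$, and (21) proves the claim for large $y_1$.

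Let $\nu=1/2$. Take $i^*$ in a sure set and let $Z^*$ use the parameters belonging to this set. By (4), each transition $i\to j$ then costs $L'(\gamma)+\gamma^{-1}\log(h_i(\gamma)/h_j(\gamma))$. Summation by parts shows that $|C_\infty-x_\gamma|$ is almost surely bounded by a constant. For large $y_1$ the left-hand side of (26) is thus $1-F(i^*,x)$, and (13), (19) prove the claim.

Relation (26) completes the proof of (2).

*Lower bound in (25).* Run the chain under $\mathbf z$ from state $i$ with security $A$. Initially $y(A)=-\Lambda(\gamma)/\varepsilon+O(\varepsilon^{-1/2})$, which tends to $-\infty$. On the event $\gamma(A-C_\infty)>0$ we have $y(A_n)\to+\infty$ as $n\to\infty$. By Proposition 3 the probability of this event is bounded away from zero.

By (23) there is a constant $K_1$ such that, on any fixed bounded range of $y$ and for small $\varepsilon$, a transition changes $y$ by at most $K_1$. For a given transition the new value of $y$ is an increasing function of the old one. So when $y(A_n)$ first exceeds $y_1+|I|K_1$, it does so by at most $K_1$.

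By irreducibility the chain then visits $i^*$ within $|I|$ steps, with conditional probability bounded away from zero. At this visit $y$ lies in $[y_1,y_2]$, where $y_2=y_1+(2|I|+1)K_1$. Thus

$$\tau=\inf\{n:X_n=i^*,\ y_1\le y(A_n)\le y_2\}$$

satisfies $\mathsf P_i^{\mathbf z}[\tau<\infty]\ge\text{const.}$ Follow $\mathbf z$ until $\tau$ and then switch to $Z^*$. By the Markov property and (26), this control gains at least $\text{const.}\,\varepsilon^\nu\Gamma$ over $\mathbf z$. □

We return to the security. For a fixed initial state $i$ and fixed $\alpha\in(0,1)$ let

$$A_\alpha=\inf\{A:\mathsf P_i^Z[C_\infty\le A]\ge\alpha\text{ for some }Z\},\qquad q_\alpha=\inf\{A:F(i,A)\ge\alpha\}.$$

Clearly $A_\alpha\le q_\alpha$.

**Proposition 8.** Let Assumptions 1–3 hold. Then

$$\limsup_{\beta\to1}\,(1-\beta)\log(q_\alpha-A_\alpha)\le-\kappa,$$

and $A_\alpha$ has the expansion (3). If in addition Assumption 4 holds and $\mathbf z$ has no transient states, then

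$$q_\alpha-A_\alpha\asymp(1-\beta)^{\nu-1/2}\exp\Big(-\frac\kappa{1-\beta}\Big).$$

Proof. By asymptotic normality, $\sqrt\varepsilon\,q_\alpha$ is bounded. For $0<d\le1$ the number $\alpha-F(i,q_\alpha-d)$ lies between the probabilities of the intervals $(q_\alpha-d,q_\alpha)$ and $(q_\alpha-d,q_\alpha]$. By (16), with some constant $K$,

$$K^{-1}\sqrt\varepsilon\,d-Ke^{-1/\varepsilon^2}\le\alpha-F(i,q_\alpha-d)\le K\sqrt\varepsilon\,d+Ke^{-1/\varepsilon^2}.$$

Take $d=2K\varepsilon^{-1/2}\big(D(\beta)+Ke^{-1/\varepsilon^2}\big)$, which tends to zero by Proposition 6. The left inequality gives $V(i,q_\alpha-d)<\alpha$, hence $q_\alpha-A_\alpha\le d$. Both upper bounds now follow from Propositions 6 and 7.

Under the additional hypotheses let $d$ be a small constant multiple of $\varepsilon^{\nu-1/2}\Gamma$. The right inequality and (25) give $V(i,q_\alpha-d)>\alpha$, hence $q_\alpha-A_\alpha\ge d$.

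It remains to prove (3) with $q_\alpha$ in place of $A_\alpha$. We have $(a_i^0)'(0)=\bar w_i$ and

$$L(s)=\Delta s^2/4+\Lambda'''(0)s^3/18+O(s^4).$$

By (6) and (7) with $N=2$, for $|t|\le\delta/\sqrt\varepsilon$ the characteristic function of $\sqrt\varepsilon\,C_\infty$ equals

$$e^{-\Delta t^2/4}\Big(1+\sqrt\varepsilon\Big(\bar w_i\,\mathrm it+\frac{\Lambda'''(0)}{18}(\mathrm it)^3\Big)\Big)+O\big(\varepsilon(|t|+t^6)e^{-\delta_1t^2}+\varepsilon^{5/2}|t|\big).$$

For larger $|t|$ it is $O(\varepsilon^2)$ by (8).

Esseen's smoothing inequality ([6], § XVI.3) compares a probability measure with a signed measure of total mass one and bounded density. For every $t_0>0$ their distribution functions differ by $O\big(\int_{-t_0}^{t_0}|f(t)/t|\,dt+1/t_0\big)$, where $f$ is the difference of their Fourier transforms. With $t_0=1/\varepsilon$ and $\sigma^2=\Delta/2$ we obtain, uniformly in $u$,

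$$F\Big(i,\frac{\sigma u}{\sqrt\varepsilon}\Big)=\Phi(u)-\sqrt\varepsilon\,\Phi'(u)\Big(\frac{\bar w_i}\sigma+\frac{\Lambda'''(0)}{18\sigma^3}(u^2-1)\Big)+O(\varepsilon).$$

Since $\Phi'(u_\alpha)>0$, inversion near $u_\alpha$ gives

$$q_\alpha=\frac{\sigma u_\alpha}{\sqrt\varepsilon}+\bar w_i+\frac{\Lambda'''(0)}{18\sigma^2}(u_\alpha^2-1)+O(\sqrt\varepsilon).$$

This is (3), because $\varepsilon^{-1/2}=(1-\beta)^{-1/2}+O(\sqrt\varepsilon)$. □

**Example.** Let $I=\{1,2\}$, $Z(i)=\{0,1\}$, $p(i,j,z)=\frac12$, and

$$c(i,j,0)=(-1)^j,\qquad c(i,j,1)=1+3(-1)^j .$$

Then $\mathbf z\equiv0$, $\theta=0$, $\Delta=1$, $h_i\equiv1$, $\Lambda(s)=\log\cosh s$, and

$$s\varphi_s(i,1)=(1-e^{-s})(e^{3s}+e^{2s}-1).$$

Hence $\gamma_+=\infty$, while $\gamma_-\approx-0.2812$ is the simple root of $e^{3s}+e^{2s}=1$. Relation (2) holds with $\nu=3/2$ and $\kappa\approx0.0194$. If instead $c(i,j,1)=\frac12$, the critical endpoint is the positive root of $\cosh s=e^{s/2}$. It is riskless, and $\nu=1/2$. So both values of $\nu$ occur.

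The first chain shows that Proposition 6 has no undiscounted analogue. Consider the total cost of $N$ transitions, $N$ odd, and the threshold $-2$. Use $\mathbf z$, except that parameter $1$ is chosen at the last step when the cost so far is $0$. This gains $2^{-N}\binom{N-1}{(N-1)/2}\asymp N^{-1/2}$ over $\mathbf z$.

Assumptions 2 and 3 cannot simply be omitted. If in the first chain $c(i,j,1)$ is changed to $3(-1)^j$, both constant controls are average cost optimal. Their limit laws are centred normal with different variances, so neither is stochastically smaller than the other. If instead $c(i,j,0)$ is changed to $0$, then $\Delta=0$ and $V(i,-2)-F(i,-2)\ge\frac12$ for every $\beta$.

## REFERENCES

[1] R. R. Bahadur and R. Ranga Rao: On deviations of the sample mean. Ann. Math. Statist. *31* (1960), 1015–1027.

[2] N. Bäuerle, M. Pitera and Ł. Stettner: Blackwell optimality and policy stability for long-run risk sensitive stochastic control. arXiv:2406.15952, 2024.

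[3] N. Bäuerle, M. Pitera and Ł. Stettner: Policy stability and ultimate stationarity in discounted risk-sensitive stochastic control. arXiv:2601.06998, 2026.

[4] J. Blanchet and P. Glynn: Approximations for the distribution of perpetuities with small discount rates. Preprint, 2018.

[5] M. Bouakiz and Y. Kebir: Target-level criterion in Markov decision processes. J. Optim. Theory Appl. *86* (1995), 1–15.

[6] W. Feller: An Introduction to Probability Theory and Its Applications, Vol. II. Second edition. John Wiley, New York 1971.

[7] H. U. Gerber: The discounted central limit theorem and its Berry–Esséen analogue. Ann. Math. Statist. *42* (1971), 389–392.

[8] R. A. Howard and J. E. Matheson: Risk-sensitive Markov decision processes. Management Sci. *18* (1972), 356–369.

[9] J. F. C. Kingman: A convexity property of positive matrices. Quart. J. Math. Oxford *12* (1961), 283–284.

[10] M. Laušmanová: A vanishing discount limit theorem for controlled Markov chains. Kybernetika *25* (1989), 5, 366–374.

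[11] P. Mandl and M. R. Romera Ayllón: On controlled Markov processes with average cost criterion. Kybernetika *23* (1987), 6, 433–442.

[12] A. Marthe, S. Bounan, A. Garivier and C. Vernade: Efficient risk-sensitive planning via entropic risk measures. arXiv:2502.20423, 2025.

[13] S. V. Nagaev: Some limit theorems for stationary Markov chains. Theory Probab. Appl. *2* (1957), 378–406.

[14] M. L. Puterman: Markov Decision Processes: Discrete Stochastic Dynamic Programming. John Wiley, New York 1994.

[15] A. F. Veinott: Discrete dynamic programming with sensitive discount optimality criteria. Ann. Math. Statist. *40* (1969), 1635–1660.

[16] P. Yu, J. Y. Yu and H. Xu: Central-limit approach to risk-aware Markov decision processes. arXiv:1512.00583, 2015.
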